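# Asymptotic Dominance of the Hierarchical RLS over Deterministically Tuned Convexly Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex regularizer can enter a least-squares (LS) estimator as a penalty, or as the upper level of a hierarchy, as in the hierarchical recursive least squares (HRLS). Simulations have suggested that the second way is more accurate. This paper proves it asymptotically, with no loss of constants. The setting is a linear model of fixed dimension with IID noise, whose input correlation matrix converges at rate $o(n^{-1/4})$ to a non-singular limit. The regularizer is any finite convex function of at most quadratic growth that attains its minimum, but not at the true system. If the step size is a large enough multiple of $\sqrt N$, where $N$ is the horizon, the time-averaged excess mean-square error of HRLS is asymptotically no larger than that of penalized LS under any deterministic tuning. It is strictly smaller whenever the regularizer is non-differentiable at the true system, and the ratio can reach half the dimension. For strongly semismooth regularizers, such as the $\ell_1$ and nuclear norms, the step size $N^{3/4}$ suffices. For an implicit two-step version of the method, a finite-sample comparison with an explicit remainder is proved for coercive convex regularizers and designs of any size and rank. That comparison also covers data-dependent tuning.

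## I. Introduction

### A. Problem statement

An unknown system $\theta\in\mathbb R^D$ is observed through $b_n=a_n^\top\theta+\eta_n$, $n=1,2,\dots$, where the noise has mean zero and variance $\sigma^2$. The data are summarized by

$$R_n:=\frac1n\sum_{\nu\le n}a_\nu a_\nu^\top,\qquad r_n:=\frac1n\sum_{\nu\le n}b_\nu a_\nu ,$$

and $R_n\to R$. Prior knowledge about $\theta$ is encoded in a convex function $g$. The usual way to exploit it is the convexly regularized LS estimator

$$\hat x_n\in\arg\min_x\ \tfrac12x^\top R_nx-r_n^\top x+\rho_n\,g(x),\qquad \rho_n\ge 0. \tag{CRegLS}$$

Slavakis [1] proposed instead the hierarchical task

$$\min_x\ g(x)\quad\text{subject to}\quad Rx=R\theta . \tag{HLS}$$

His recursion HRLSa approaches (HLS) with one matrix-vector product and one proximal step per sample. It is an instance of the stochastic Fejér-monotone hybrid steepest descent method [1], [2].

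This paper asks which of the two estimators is more accurate. Accuracy is measured by the excess mean-square error (EMSE) $\mathbb E\|x_n-\theta\|_R^2$, where $\|h\|_R^2:=h^\top Rh$. Fix any $\gamma\in(0,1)$, let $I_N:=\{n:\gamma N<n\le N\}$, and define

$$\mathcal E_N(x):=\frac{\sum_{n\in I_N}\mathbb E\|x_n-\theta\|_R^2}{\sigma^2\sum_{n\in I_N}1/n}. \tag{1}$$

An estimator with EMSE $k\sigma^2/n$ has index $k$. The index of the classical RLS tends to $D$.

### B. Case study: Sparse system identification

Let $g=\|\cdot\|_1$ and let $\theta$ have $k$ non-zero entries. In the tests of [1], HRLSa outperformed carefully tuned methods built on (CRegLS), and was level with a non-convex method.

Convergence theory cannot explain this. In those tests $R$ is non-singular, so the feasible set of (HLS) is $\{\theta\}$ and $g$ has no effect on the limit. The effect of $g$ must be sought in the fluctuations of order $n^{-1/2}$.

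For white inputs and step size $N^{3/4}$, the results below bound the limiting index of HRLSa by $7k/6$. The best limiting index of the deterministically tuned LASSO is about $2k\log(D/k)$ when $k\ll D$. The advantage does not come from any special property of the $\ell_1$-norm. It comes from the Fejér monotonicity of the dual variable of the recursion.

### C. Prior art

The limit law of penalized LS goes back to Knight and Fu [3]. Its low-noise risk was identified as a Gaussian squared distance to a scaled subdifferential by Oymak and Hassibi [4]; see also [5]. Bellec [6] studied the bias of convex penalties on large signals.

Feeding residuals back to reduce that bias is the idea behind the Bregman iteration [7]. Error bounds for it, and for related primal-dual methods, are given in terms of the norm of the noise in [8]–[10]. For the $\ell_1$-norm, Osher et al. [11] showed that the inverse-scale-space path contains the oracle estimator, under irrepresentability and signal-strength conditions. Bregman refitting is studied in [12], [13].

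Instance-wise risk comparisons are known for the quadratic regularizer: gradient flow and gradient descent are within a constant factor of ridge regression [14], [15]. For other geometries, [16]–[18] give risk bounds for early-stopped mirror descent that parallel those for explicit regularization. The guarantees for HRLS in [1], [19] concern only its limit points. None of these works shows that an iterative method has an actual risk no larger than that of the best deterministically tuned penalized estimator for a general convex regularizer.

### D. Contributions and structure of the manuscript

Theorem 1 gives such a comparison for the unmodified HRLSa, with no restarts and no averaging of iterates. It is asymptotic, at a fixed $\theta$ that does not minimize $g$. It requires a non-singular $R$, a mild convergence rate for $R_n$, and a finite convex $g$ that has a minimizer and at most quadratic growth. It needs no irrepresentability condition and no notion of support.

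Theorem 2 treats finite samples and designs of any rank, with a coercive $g$, for two steps of the implicit counterpart of HRLSa. Its leading constant can be made arbitrarily close to one. Its remainder, in the $\ell_1$ case, charges only those true coefficients whose sign the LASSO misses.

Section II states the results. Section III lists the assumptions and the lemmas behind Theorem 1. Section IV computes the gain in two examples. The proofs are in the appendices, and they do not use the convergence theorems of [1].

## II. The HRLS Family and Its Properties

### A. The recursions

Fix $\alpha\in[1/2,1)$, $\beta:=1-\alpha$, a constant step size $\lambda>0$, normalizers $\varpi_n>0$, and a vector $x_{1/2}$. Set $x_1:=\operatorname{Prox}_{\lambda g}(x_{1/2})$ and $w_0:=0$. After telescoping, HRLSa [1, Algorithm 2] with a general $g$ reads, for $n\ge1$,

$$\begin{aligned}
\omega_n&:=(r_n-R_nx_n)/\varpi_n,\\
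x_{n+1}&:=\operatorname{Prox}_{\lambda g}(x_n+\omega_n+w_{n-1}),\\
w_n&:=w_{n-1}+\beta\omega_n .
\end{aligned} \tag{2}$$

The step size stays constant during a run, but may depend on the horizon $N$.

Recursion (2) adds accumulated residuals back into a proximal step. Its implicit counterpart adds them back into a full penalized problem. For a batch $b=A\theta+\eta$ with $A\in\mathbb R^{N\times D}$, let

$$\hat x(\rho)\in\arg\min_x\ \tfrac12\|Ax-b\|^2+\rho g(x).$$

Two implicit steps with parameter $\bar\rho>0$ give the second Bregman iterate [7]:

$$\tilde x\in\arg\min_x\ \tfrac12\big\|Ax-b-\big(b-A\hat x(\bar\rho)\big)\big\|^2+\bar\rho\,g(x). \tag{3}$$

For $\xi\in\partial g(x)$, define the Bregman gap

$$G(x,\xi):=g(\theta)-g(x)+\langle\xi,x-\theta\rangle\ \ge 0 .$$

The function $g$ is *strongly semismooth at $\theta$* if $G(x,\xi)=O(\|x-\theta\|^2)$ as $x\to\theta$, uniformly over $\xi\in\partial g(x)$. This holds at every point for finite polyhedral functions, group norms, discrete total variation and the nuclear norm [20, §7.4], [21].

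### B. Two risk constants

Let $R$ be non-singular, $g$ finite, and $z\sim\mathcal N(0,I_D)$. Define

$$F:=R^{-1/2}\partial g(\theta),\qquad \mathcal P:=\{p\in F:\ \|p-q\|\le\|q\|\ \text{ for all }q\in F\}.$$

Thus $\mathcal P$ contains every point of $F$ that can be the limit of a sequence which starts at the origin and is Fejér monotone with respect to $F$. It is compact, and it contains the least-norm point of $F$. For $\tau\ge0$, set

$$\kappa_{\rm reg}(\tau):=\mathbb E\operatorname{dist}^2(z,\tau F),\qquad 
\kappa_{\rm hier}(\tau):=\max_{p\in\mathcal P}\ \mathbb E\operatorname{dist}^2\big(z,\tau(F-p)\big).$$

Let $\kappa^*_{\rm reg}$ and $\kappa^*_{\rm hier}$ be their infima over $\tau\geq 0$. Both functions equal $D$ at $\tau=0$.

### C. Main theoretical properties

Assumptions 1–3 are stated in Section III. In brief, the noise is IID, and $R_n$ and $\varpi_n$ converge at rate $o(n^{-1/4})$ to a non-singular $R$ and to some $\varpi\ge\|R\|$. The function $g$ is finite and convex, has a minimizer, and grows at most quadratically.

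**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that $\theta$ does not minimize $g$.*

*(i) For every deterministic sequence $\rho_n\ge0$, the estimator (CRegLS) satisfies $\liminf_N\mathcal E_N(\hat x)\ge\kappa^*_{\rm reg}$. Some such sequence gives $\mathcal E_N(\hat x)\to\kappa^*_{\rm reg}$.*

*(ii) $\kappa^*_{\rm hier}\le\kappa^*_{\rm reg}$. The inequality is strict if $g$ is not differentiable at $\theta$. Otherwise both sides equal $D$.*

*(iii) There is a constant $C_0$ such that, for every $c\ge1$, HRLSa with $\lambda=c\sqrt N$ satisfies*

$$\limsup_{N\to\infty}\mathcal E_N(x)\le\inf_{\tau\ge0}\Big(\sqrt{\kappa_{\rm hier}(\tau)}+C_0\tau/c\Big)^2 . \tag{4}$$

*The right-hand side is at most $D$, and it tends to $\kappa^*_{\rm hier}$ as $c\to\infty$.*

*(iv) If $g$ is strongly semismooth at $\theta$, then $\limsup_N\mathcal E_N(x)\le\kappa^*_{\rm hier}$ for every choice of $\lambda$ with $\lambda/\sqrt N\to\infty$ and $\lambda(\log N)/N\to0$.*

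*Consequently, for all large enough $c$ in (iii), and always in (iv),*

$$\limsup_N\mathcal E_N(x)\le\liminf_N\mathcal E_N(\hat x)\quad\text{for every deterministic }(\rho_n)_n ,$$

*with strict inequality if $g$ is not differentiable at $\theta$.*

*Proof:* See Appendix F.

The best tuning of (CRegLS) depends on $\sigma$, $R$ and $\partial g(\theta)$. In case (iv), HRLSa matches or beats it with $\lambda=N^{3/4}$, which depends on none of them.

Exact dominance cannot hold at a fixed $N$ for all $g$ and $\theta$. With Gaussian noise and $g=\frac12\|\cdot\|^2$, (CRegLS) is a unique Bayes rule, and hence admissible. The finite-sample result therefore has a remainder. It involves

$$G(\rho):=G\big(\hat x(\rho),\,A^\top(b-A\hat x(\rho))/\rho\big).$$

**Theorem 2.** *Let $A$ be any matrix, let $g$ be proper, lower semicontinuous, convex and coercive, and let $g(\theta)<\infty$. Fix $\bar\rho>0$. For $0<\rho\le\bar\rho/2$, put $u:=\rho/\bar\rho$ and $\Delta:=2\rho G(\rho)+2\bar\rho G(\bar\rho)$.*

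*(i) If $\eta$ is any square-integrable random vector with mean zero, and $\rho$ is deterministic, then*

$$(1-u)^2\,\mathbb E\|A(\tilde x-\theta)\|^2\le\mathbb E\|A(\hat x(\rho)-\theta)\|^2-u^2\,\mathbb E\|A(\hat x(\bar\rho)-\theta)\|^2+\mathbb E\Delta .$$

*(ii) There is a unit vector $m$, depending only on $(A,g,\theta,\bar\rho)$, such that for every $\eta$ and every $\rho\in(0,\bar\rho/2]$,*

$$(1-u)^2\,\|A(\tilde x-\theta)\|^2\le\|A(\hat x(\rho)-\theta)\|^2+\langle m,\eta\rangle_+^2+\Delta .$$

*Proof:* See Appendix G.

In (ii), $\rho$ may depend on the data and even on $\theta$. The price is a single coordinate of the noise, whatever the dimension. For $g=\|\cdot\|_1$, one has $G(\rho)\le2\sum|\theta_i|$, where the sum runs over the $i$ with $\operatorname{sgn}\hat x_i(\rho)\ne\operatorname{sgn}\theta_i$. False positives therefore contribute nothing to $\Delta$.

The remainder disappears at low noise if $F_A:=\{q:A^\top q\in\partial g(\theta)\}$ is nonempty. For finite $g$, this says exactly that $\theta$ solves (HLS) with $R=A^\top A$, which may be singular.

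**Corollary 1.** *In the setting of Theorem 2, let $F_A\neq\emptyset$ and $\eta=\sigma z$ with $z\sim\mathcal N(0,I_N)$. For every $\tau>0$,*

$$\lim_{\sigma\to0}\sigma^{-2}\,\mathbb E\|A(\hat x(\tau\sigma)-\theta)\|^2=\kappa_A(\tau):=\mathbb E\operatorname{dist}^2(z,\tau F_A).$$

*With $\bar\rho=c\sigma$, the quantity $\limsup_{c\to\infty}\limsup_{\sigma\to0}\sigma^{-2}\,\mathbb E\|A(\tilde x-\theta)\|^2$ is at most each of*

$$\inf_{\tau>0}\big[\kappa_A(\tau)-\tau^2\operatorname{dist}^2(0,F_A)\big]\qquad\text{and}\qquad \mathbb E\inf_{\tau>0}\operatorname{dist}^2(z,\tau F_A)+\tfrac12 .$$

*Proof:* See Appendix H.

## III. Performance Analysis of HRLS

**Assumption 1 (Data).** The inputs $(a_n)_n$ are deterministic, and $\|R_n-R\|=o(n^{-1/4})$ with $R$ positive definite. The $\eta_n$ are IID, with mean zero and variance $\sigma^2\in(0,\infty)$.

Random inputs that are independent of the noise are covered by conditioning on them. For IID inputs with finite fourth moments, the required rate holds almost surely by the law of the iterated logarithm.

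**Assumption 2 (Regularizer).** The function $g:\mathbb R^D\to\mathbb R$ is convex, has a minimizer, and satisfies $g(x)\le C(1+\|x\|^2)$ for some $C$.

**Assumption 3 (Parameters).** The quantities $\alpha$, $x_{1/2}$ and $(\varpi_n)_n$ are deterministic and do not depend on $N$. Moreover, $\varpi_n=\varpi+o(n^{-1/4})$ with $\varpi\ge\|R\|$.

Both $\varpi_n\equiv\varpi$ and $\varpi_n=\|R_n\|+\epsilon$ qualify.

The statistical core of the argument is the next inequality. It says that shifting $F$ by a point of $\mathcal P$ never increases the expected squared distance from centered noise.

**Lemma 1.** *Let $F$ be a nonempty compact convex set, and let $p$ satisfy $\|p-q\|\le\|q\|$ for all $q\in F$. For every square-integrable $z$ with mean zero and every $\tau\ge0$,*

$$\mathbb E\operatorname{dist}^2(z,\tau(F-p))\le\mathbb E\operatorname{dist}^2(z,\tau F).$$

*Proof:* See Appendix B.

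The remaining lemmas show that HRLSa performs this shift. Write

$$h_n:=x_n-\theta,\quad \delta_n:=x_{n+1}-x_n,\quad S_n:=\|h_{n+1}\|^2+\|\delta_n\|^2,\quad y_n:=r_n-R_n\theta .$$

The proximal step in (2) produces a subgradient $\xi_{n+1}\in\partial g(x_{n+1})$ with

$$\lambda\xi_{n+1}=w_{n-1}+\omega_n-\delta_n,\qquad n\ge1. \tag{5}$$

Put $G_n:=G(x_n,\xi_n)$ and $W_n:=R^{-1/2}\xi_n$. In Lemmas 2–4, Assumptions 1–3 hold, and $(g,\lambda)$ is as in Theorem 1(iii) or as in Theorem 1(iv).

**Lemma 2 (Stability).** *One has $\sum_{n\le N}\mathbb ES_n\le C\lambda$. For every $\gamma\in(0,1)$,*

$$\max_{\gamma N\le n\le N}\mathbb E(S_n+\lambda G_{n+1})\to0,\qquad\sum_{\gamma N\le n\le N}\mathbb ES_n=O(1).$$

*The same holds for the noiseless run, in which every $\eta_n$ is replaced by zero.*

*Proof:* See Appendix C.

The next lemma says that, on average, the error behaves like a projection of the noise.

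**Lemma 3 (Projection inequality).** *As $N\to\infty$,*

$$\sum_{n\in I_N}\mathbb E\|h_n\|_R^2\le\sum_{n\in I_N}\mathbb E\langle y_n,h_n\rangle+o(1).$$

*Proof:* See Appendix D.

**Lemma 4 (Position of the dual variable).** *There are deterministic points $p_{N,n}\in\mathcal P$ and a constant $C_0$, independent of $\lambda$ and $\gamma$, such that*

$$\max_{n\in I_N}\big(\mathbb E\|W_n-p_{N,n}\|^2\big)^{1/2}\le C_0\sqrt N/\lambda+o(1).$$

*Proof:* See Appendix E.

It matters that these points are deterministic, because Lemma 1 does not allow $p$ to depend on the noise.

## IV. Worked Examples

Both examples take $R=I$, and both regularizers are covered by Theorem 1(iv). They use the formula, proved in Appendix F,

$$\kappa^*_{\rm hier}=\max_{p\in\mathcal P}\ \mathbb E\operatorname{dist}^2(z,T_F(p)), \tag{6}$$

where $T_F(p)$ is the tangent cone of $F$ at $p$. Note that a point $p\in F$ belongs to $\mathcal P$ exactly when $\|p\|^2\le2\langle p,q\rangle$ for all $q\in F$.

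### A. Sparse systems

Let $g=\|\cdot\|_1$, and let $\theta$ have $k\ge1$ non-zero entries. A point of $F$ equals $\operatorname{sgn}\theta$ on the support, and its other entries are arbitrary in $[-1,1]$.

Let $p\in\mathcal P$ have off-support part $p'$, and take the $q\in F$ with off-support part $-\operatorname{sgn}p'$. This gives $\|p'\|^2+2\|p'\|_1\le k$. Hence at most $k/3$ entries of $p'$ have modulus one. Each of them contributes $1/2$ to (6), each support entry contributes $1$, and the rest contribute nothing. Therefore

$$\kappa^*_{\rm hier}\le\tfrac76k,\qquad\kappa^*_{\rm reg}=\min_{\tau\geq 0}\big[k(1+\tau^2)+(D-k)\,\mathbb E(|z_1|-\tau)_+^2\big].$$

The second quantity is asymptotic to $2k\log(D/k)$ as $D/k\to\infty$ [22]. An RLS that is told the support has index $k$.

### B. Binary systems

Let $g=\|\cdot\|_\infty$ and $\theta\in\{\pm1\}^D$. After changing signs, $F$ is the probability simplex.

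Testing $p\in\mathcal P$ against the vertices gives $2p_i\ge\|p\|^2>0$ for every $i$. Thus $p$ is in the relative interior of $F$, and $T_F(p)$ is a hyperplane. On the other hand, $\tau F$ lies in the non-negative orthant. Therefore

$$\kappa^*_{\rm hier}=1,\qquad\kappa^*_{\rm reg}\ge D/2 .$$

## V. Conclusions

Under Assumptions 1–3, at any $\theta$ that does not minimize $g$, and with the step sizes of Theorem 1, HRLSa is asymptotically at least as accurate as every deterministically tuned (CRegLS). It is strictly more accurate where $g$ is not differentiable. The reason is that the dual variable moves in a Fejér-monotone way from the origin to the subdifferential. Measured from its new position, the subdifferential is, on average, no farther from the noise than before.

Theorem 1 is pointwise in $\theta$, keeps $D$ fixed, and concerns the EMSE averaged over a window, which may be any fixed final fraction of the run. Theorem 2 covers finite samples, singular designs and data-dependent tuning, but only for the implicit scheme and up to a remainder. Whether Theorem 1 extends to recursion (2) with a singular $R$ is not settled here.

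## Appendix A: Mathematical Preliminaries

For a positive definite matrix $B$, write $\|h\|_B^2:=h^\top Bh$. For a random vector $X$, write $\|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}$. The letter $C$ denotes constants that may depend on the fixed problem data, but not on $n$, $N$, $\lambda$, $\gamma$, or the parameters $\varepsilon$ and $t$ below. In both step-size regimes, $\lambda\ge\sqrt N$ for large $N$, and $\lambda\log\lambda=o(N)$.

**Fact 1** ([23, Thm. 23.4, Cor. 24.5.1, Thm. 25.1]). *For a finite convex $g$, the set $\partial g(\theta)$ is nonempty, compact and convex. It is a singleton if and only if $g$ is differentiable at $\theta$. Moreover, $\sup_{\xi\in\partial g(x)}\operatorname{dist}(\xi,\partial g(\theta))\to0$ as $x\to\theta$.*

Under Assumption 2, every $\xi\in\partial g(x)$ satisfies $\|\xi\|\le C(1+\|x\|)$. To see this, apply the subgradient inequality at distance $1+\|x\|$ from $x$ in the direction of $\xi$, and use that $g$ is bounded below.

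Also, $G(x,\xi)\le\langle\xi-\xi_*,x-\theta\rangle$ for every $\xi_*\in\partial g(\theta)$. Use Fact 1 near $\theta$ and the growth bound elsewhere. Then for each $\varepsilon>0$ there is an $L_\varepsilon$ such that

$$G(x,\xi)\le\varepsilon\|x-\theta\|+L_\varepsilon\|x-\theta\|^2\qquad\text{for all }x\text{ and }\xi\in\partial g(x). \tag{7}$$

If $g$ is strongly semismooth at $\theta$, then (7) also holds with $\varepsilon=0$.

Next, $y_n=\frac1n\sum_{\nu\le n}\eta_\nu a_\nu$ and $y_n-y_{n-1}=(\eta_na_n-y_{n-1})/n$. Since $\sum_{n\le N}\|a_n\|^2\le CN$,

$$\mathbb E\|y_n\|^2\le C/n,\qquad\sum_{n\in I_N}\mathbb E\|y_n-y_{n-1}\|^2=O(1/N). \tag{8}$$

Put $z_n:=\sqrt n\,R^{-1/2}y_n/\sigma$. The convergence of $R_n$ implies $\max_{\nu\le n}\|a_\nu\|^2/n\to0$. By Lindeberg's theorem, $z_n$ converges in law to $z\sim\mathcal N(0,I_D)$. The second moments converge too, so the convergence holds in the quadratic Wasserstein distance. Distance functions are 1-Lipschitz, and hence

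$$\sup_{\emptyset\ne\mathcal K\subset\mathbb R^D}\Big|\,\|\operatorname{dist}(z_n,\mathcal K)\|_{L^2}-\|\operatorname{dist}(z,\mathcal K)\|_{L^2}\Big|\to0 . \tag{9}$$

## Appendix B: Proof of Lemma 1

The case $\tau=0$ is trivial. For $\tau>0$, let $q(z)$ be the point of $F$ nearest to $z/\tau$, and let $\bar q:=\mathbb Eq(z)\in F$. Since $\mathbb Ez=0$,

$$\begin{aligned}
\mathbb E\operatorname{dist}^2(z,\tau(F-p))&\le\mathbb E\|z-\tau q(z)+\tau p\|^2\\
&=\mathbb E\operatorname{dist}^2(z,\tau F)-2\tau^2\langle\bar q,p\rangle+\tau^2\|p\|^2\\
&=\mathbb E\operatorname{dist}^2(z,\tau F)-\tau^2\big(\|\bar q\|^2-\|p-\bar q\|^2\big).
\end{aligned}$$

The last bracket is non-negative by the hypothesis on $p$. ∎

## Appendix C: Proof of Lemma 2

The proof uses a Lyapunov function made of a quadratic form and a convex potential. This device comes from the absolute-stability theory of monotone nonlinearities [24].

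*Step 1: a second-order recursion.* Put $M:=R/\varpi$, $M_n:=R_n/\varpi_n$ and $Q:=I-\alpha M\succeq\beta I$. Then

$$\omega_n=f_n-Mh_n,\qquad f_n:=y_n/\varpi_n-(M_n-M)h_n . \tag{10}$$

Subtracting consecutive instances of (5) gives, for $n\ge2$,

$$\lambda(\xi_{n+1}-\xi_n)=\omega_n-\alpha\omega_{n-1}-\delta_n+\delta_{n-1}.$$

Now use $h_n-\alpha h_{n-1}=\beta h_{n+1}+(\alpha-\beta)\delta_n-\alpha(\delta_n-\delta_{n-1})$, and put $\varphi_n:=f_n-\alpha f_{n-1}$. The result is

$$Q(\delta_n-\delta_{n-1})+(\alpha-\beta)M\delta_n+\beta Mh_{n+1}+\lambda(\xi_{n+1}-\xi_n)=\varphi_n . \tag{11}$$

*Step 2: two energy inequalities.* Define

$$\begin{aligned}
U_n&:=\tfrac12\|\delta_n\|_Q^2+\tfrac\beta2\|h_{n+1}\|_M^2,\\
J_n&:=\langle Q\delta_n,h_{n+1}\rangle+\tfrac12\|\delta_n\|_Q^2+\tfrac{\alpha-\beta}2\|h_{n+1}\|_M^2+\lambda G_{n+1}.
\end{aligned}$$

Take the inner product of (11) with $\delta_n$. Since $\alpha\ge\beta$ and $\partial g$ is monotone,

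$$U_n-U_{n-1}+\tfrac\beta2\|\delta_n\|_M^2\le\langle\varphi_n,\delta_n\rangle . \tag{12}$$

Next, take the inner product of (11) with $h_{n+1}$, and use

$$\begin{aligned}
\langle Q(\delta_n-\delta_{n-1}),h_{n+1}\rangle&\ge\langle Q\delta_n,h_{n+1}\rangle-\langle Q\delta_{n-1},h_n\rangle-\tfrac12\|\delta_{n-1}\|_Q^2-\tfrac12\|\delta_n\|_Q^2,\\
\langle M\delta_n,h_{n+1}\rangle&\ge\tfrac12\|h_{n+1}\|_M^2-\tfrac12\|h_n\|_M^2,\\
\langle\xi_{n+1}-\xi_n,h_{n+1}\rangle&\ge G_{n+1}-G_n .
\end{aligned}$$

The last line is equivalent to $g(x_{n+1})\ge g(x_n)+\langle\xi_n,\delta_n\rangle$. These give

$$J_n-J_{n-1}+\beta\|h_{n+1}\|_M^2\le\|\delta_n\|_Q^2+\langle\varphi_n,h_{n+1}\rangle . \tag{13}$$

*Step 3: the Lyapunov function.* Both $M$ and $Q$ are positive definite. Multiply (12) by a large constant $\Lambda$, add (13), and apply Young's inequality. For some $\mu>0$,

$$(\Lambda U_n+J_n)-(\Lambda U_{n-1}+J_{n-1})+2\mu S_n\le C\|\varphi_n\|^2 .$$

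By (10) and $M_n\to M$, there is a fixed $n_0$ such that, for $n>n_0$, the right-hand side is at most $\mu S_{n-1}+C(\|y_n\|^2+\|y_{n-1}\|^2)$.

Set $V_n:=\Lambda U_n+J_n+\mu S_n$. If $\Lambda$ was taken large enough, then

$$S_n+\lambda G_{n+1}\le V_n\le CS_n+\lambda G_{n+1}. \tag{14}$$

With $v_n:=\mathbb EV_n$ and $s_n:=\mathbb ES_n$, (8) yields

$$v_n-v_{n-1}+\mu s_n\le C/n,\qquad n>n_0 . \tag{15}$$

It remains to control the first steps. The map $\operatorname{Prox}_{\lambda g}$ is nonexpansive and fixes every minimizer of $g$. By induction, for each fixed $n$, the vectors $h_n$, $w_n$ and $\lambda\xi_n$ are bounded in $L^2$ uniformly in $\lambda$. Moreover,

$$\lambda G_n\le\lambda\big(g(\theta)-\min g\big)+\langle\lambda\xi_n,h_n\rangle .$$

Hence $v_{n_0}\le C\lambda$. Summing (15) and using $\log N\le C\lambda$ gives

$$\max_{n_0\le n\le N}v_n+\sum_{n\le N}s_n\le C\lambda . \tag{16}$$

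*Step 4: decay.* By (7) and (14), $v_n\le Ks_n+\lambda\varepsilon\sqrt{s_n}$, where $K:=C+\lambda L_\varepsilon$. Therefore

$$s_n\ge\psi(v_n),\qquad\psi(v):=\min\Big\{\frac v{2K},\ \frac{v^2}{4\lambda^2\varepsilon^2}\Big\},$$

where the second entry is omitted if $\varepsilon=0$.

Fix $t\in(0,1)$. In regime (iv), take $\varepsilon=0$. In regime (iii), take a fixed $\varepsilon>0$, so that $\lambda^2\varepsilon^2/N=c^2\varepsilon^2$ is as small as needed below. In both cases $K\log\lambda=o(N)$.

For small enough $\varepsilon$ and large $N$, the right-hand side of (15) is at most $\mu\psi(t)/2$ for all $n\ge\gamma N/2$. For such $n$,

$$v_n>t\quad\Longrightarrow\quad v_n\le v_{n-1}-\tfrac\mu2\psi(v_n). \tag{17}$$

Suppose that $v_n>t$ for some $n\in[\gamma N,N]$. By (17) and backward induction, $v_j$ exceeds $t$ and decreases throughout $\gamma N/2\le j\le n$. For $\ell\geq t$, the number of these $j$ with $v_j\in(\ell,2\ell]$ is at most

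$$1+\frac{2\ell}{\mu\psi(\ell)}\le C\Big(K+\frac{\lambda^2\varepsilon^2}\ell\Big).$$

Sum over $\ell=t,2t,4t,\dots$, up to the bound in (16). This gives

$$\gamma N/2-1\le CK\log(C\lambda/t)+C\lambda^2\varepsilon^2/t ,$$

which is false for small enough $\varepsilon$ and large $N$.

Hence $\max_{\gamma N\le n\le N}v_n\to0$ for every $\gamma\in(0,1)$. Summing (15) over the window then gives $\sum_{\gamma N\le n\le N}s_n=O(1)$. No step used $\sigma>0$, so the conclusions also hold for the noiseless run. ∎

## Appendix D: Proof of Lemma 3

All sums run over $I_N=\{n_1+1,\dots,N\}$. Lemma 2, applied with $\gamma/2$, has two consequences. First, $\sum(s_n+s_{n-1})=O(1)$. Second, $s_n$, $\mathbb EU_n$ and $\mathbb E|J_n|$ tend to zero at $n=n_1$ and at $n=N$.

By (8), (10) and the convergence of $M_n$ and $\varpi_n$,

$$\sum\mathbb E\|\varphi_n-\beta y_n/\varpi\|^2\to0 . \tag{18}$$

Summation by parts gives

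$$\sum\langle y_n,\delta_n\rangle=\langle y_N,h_{N+1}\rangle-\langle y_{n_1},h_{n_1+1}\rangle-\sum\langle y_n-y_{n-1},h_n\rangle .$$

The expectation of the right-hand side tends to zero, by (8) and the Cauchy–Schwarz inequality. Together with (18), this shows that $\sum\mathbb E\langle\varphi_n,\delta_n\rangle\to0$. Summing (12) therefore gives

$$\sum\mathbb E\|\delta_n\|^2\to0 . \tag{19}$$

Now sum (13), and use (18) and (19):

$$\beta\sum\mathbb E\|h_{n+1}\|_M^2\le\frac\beta\varpi\sum\mathbb E\langle y_n,h_{n+1}\rangle+o(1).$$

By (19), replacing $h_{n+1}$ by $h_n$ changes each side by $o(1)$. Multiplying by $\varpi/\beta$ proves the lemma. ∎

## Appendix E: Proof of Lemma 4

By (2), (5) and (10), for $n\ge2$,

$$w_n=w_{n-1}+\beta(f_n-Mh_n),\qquad\lambda\xi_n=w_n+\pi_n,\qquad\xi_n\in\partial g(\theta+h_n), \tag{20}$$

where $\pi_n:=\alpha\omega_{n-1}-\beta\omega_n-\delta_{n-1}$. Sums in this appendix run over $2\le n\le N$. From (8) and (16),

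$$\sum\mathbb E\big(\|h_n\|^2+\|\pi_n\|^2\big)\le C\lambda . \tag{21}$$

Assumptions 1 and 3 give $\sum\|M_n-M\|^2=o(\sqrt N)$. By the Cauchy–Schwarz inequality and (21), the $L^2$-norm of $\sum\|(M_n-M)h_n\|$ is $o(N^{1/4})\sqrt\lambda=o(\lambda)$. Hence

$$\Big\|\sum\|f_n\|\Big\|_{L^2}\le C\sqrt N+o(\lambda),\qquad\sum\|f_n^\circ\|=o(\lambda). \tag{22}$$

Here a circle marks the noiseless run, which is deterministic and also satisfies (20) and (21).

Let primed quantities form any second solution of (20), and put $d_n:=w_n-w_n'$. Monotonicity of $\partial g$ gives $\langle h_n-h_n',\,d_n+\pi_n-\pi_n'\rangle\ge0$. Therefore

$$\begin{aligned}
\tfrac12\|d_n\|_{M^{-1}}^2-\tfrac12\|d_{n-1}\|_{M^{-1}}^2&\le\langle M^{-1}(d_n-d_{n-1}),d_n\rangle\\
&\le\|f_n-f_n'\|_{M^{-1}}\|d_n\|_{M^{-1}}+\|h_n-h_n'\|\,\|\pi_n-\pi_n'\| .
\end{aligned}$$

Summing, and solving the resulting quadratic inequality for the maximum, gives

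$$\max_{n\le N}\|d_n\|_{M^{-1}}\le\|d_1\|_{M^{-1}}+2\sum\|f_n-f_n'\|_{M^{-1}}+\Big(2\sum\|h_n-h_n'\|\,\|\pi_n-\pi_n'\|\Big)^{1/2}. \tag{23}$$

Note that $\|d\|_{M^{-1}}=\sqrt\varpi\,\|R^{-1/2}d\|$.

First, compare the noiseless run with the constant solution $h'=f'=\pi'=0$, $w'=\lambda\xi'=\lambda R^{1/2}q$, where $q\in F$. By (21)–(23),

$$\|W_n^\circ-q\|\le\|q\|+o(1),\quad\text{uniformly in }q\in F\text{ and }2\le n\le N .$$

By Lemma 2, $h_n^\circ\to0$ uniformly on $I_N$. By Fact 1, $\operatorname{dist}(W_n^\circ,F)\to0$ uniformly on $I_N$. So every cluster point of the bounded family $W_n^\circ$, $n\in I_N$, as $N\to\infty$, lies in $\mathcal P$. If $p_{N,n}$ is a point of $\mathcal P$ nearest to $W_n^\circ$, it follows that

$$\max_{n\in I_N}\|W_n^\circ-p_{N,n}\|\to0 .$$

Second, compare the actual run with the noiseless one. By (21)–(23),

$$\max_{2\le n\le N}\|W_n-W_n^\circ\|_{L^2}\le C_0\sqrt N/\lambda+o(1).$$

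The last two displays prove the lemma. ∎

## Appendix F: Proof of Theorem 1

*Part (i).* For large $n$, $R_n$ is non-singular, so $\hat h_n:=\hat x_n-\theta$ is a deterministic function of $z_n$. It satisfies

$$R_n\hat h_n=y_n-\rho_n\hat\xi_n,\qquad\hat\xi_n\in\partial g(\hat x_n). \tag{24}$$

Take any subsequence along which $\sqrt n\rho_n/\sigma\to\tau\in[0,\infty]$. By Skorokhod's representation theorem, assume that $z_n\to z$ almost surely.

Fix an outcome, and suppose that $\sqrt n\,\hat h_n$ is bounded along a further subsequence. Along it, $\operatorname{dist}(\hat\xi_n,\partial g(\theta))\to0$ by Fact 1. Since $0\notin\partial g(\theta)$, (24) forces $\tau<\infty$. It also places every cluster point of $\sqrt nR^{1/2}\hat h_n/\sigma$ in $z-\tau F$. Thus

$$\liminf n\|\hat h_n\|_R^2/\sigma^2\ge\operatorname{dist}^2(z,\tau F),$$

where the right-hand side is read as $+\infty$ if $\tau=\infty$. By Fatou's lemma, $\liminf_n n\,\mathbb E\|\hat h_n\|_R^2/\sigma^2\ge\kappa_{\rm reg}^*$. The index (1) is a weighted average of these quantities, so the lower bound follows.

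The function $\kappa_{\rm reg}$ is continuous, and by Jensen's inequality it is at least $\tau^2\operatorname{dist}^2(0,F)$. It therefore has a minimizer $\tau_*$. Take $\rho_n=\sigma\tau_*/\sqrt n$. By (24) and monotonicity, $\|\hat h_n\|_{R_n}^2\le\langle y_n-\rho_n\xi_*,\hat h_n\rangle$ for every $\xi_*\in\partial g(\theta)$. Hence

$$\sqrt n\,\|\hat h_n\|_R/\sigma\le(1+o(1))\operatorname{dist}(z_n,\tau_*F),$$

with a deterministic $o(1)$. By (9), the lower bound is attained.

*Part (ii) and formula (6).* Write $\kappa_p(\tau):=\mathbb E\operatorname{dist}^2(z,\tau(F-p))$. This is continuous in $p$. Since $F-p$ is convex and contains the origin, $\kappa_p(\tau)$ decreases to $\mathbb E\operatorname{dist}^2(z,T_F(p))$ as $\tau\to\infty$. For $p\in\mathcal P$, this limit is at most $\kappa^*_{\rm hier}$. The sets $\{p\in\mathcal P:\kappa_p(\tau)\ge\kappa_{\rm hier}^*\}$ are nonempty, compact and nested in $\tau$, so they have a common point. This proves (6).

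If $g$ is differentiable at $\theta$, then $F=\{q\}$. In this case $\kappa_{\rm hier}\equiv D$ and $\kappa_{\rm reg}(\tau)=D+\tau^2\|q\|^2$, so both infima equal $D$.

Otherwise, $F$ is compact and has more than one point. For each $p\in\mathcal P$, the set $\tau_*(F-p)$ is then a proper subset of $(\tau_*+1)(F-p)$. The two distance functions differ on an open set, which has positive Gaussian measure. By Lemma 1,

$$\kappa_p(\tau_*+1)<\kappa_p(\tau_*)\le\kappa_{\rm reg}^* .$$

The maximum over $\mathcal P$ is attained, so $\kappa^*_{\rm hier}\le\kappa_{\rm hier}(\tau_*+1)<\kappa^*_{\rm reg}$.

*Parts (iii) and (iv).* Fix $\tau\ge0$, and put $e_n:=R^{1/2}h_n$. Monotonicity of $\partial g$ gives $\langle W_n-q,e_n\rangle\ge0$ for every $q\in F$. Hence

$$\langle y_n,h_n\rangle=\frac\sigma{\sqrt n}\langle z_n,e_n\rangle\le\frac\sigma{\sqrt n}\big\langle z_n-\tau(q-W_n),e_n\big\rangle .$$

Apply Young's inequality and minimize over $q$:

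$$\langle y_n,h_n\rangle\le\tfrac12\|e_n\|^2+\frac{\sigma^2}{2n}\operatorname{dist}^2\big(z_n,\tau(F-W_n)\big).$$

Substituting this in Lemma 3 gives

$$\sum_{n\in I_N}\mathbb E\|e_n\|^2\le\sum_{n\in I_N}\frac{\sigma^2}n\,\mathbb E\operatorname{dist}^2\big(z_n,\tau(F-W_n)\big)+o(1).$$

By Lemma 4 and (9), uniformly on $I_N$,

$$\big\|\operatorname{dist}\big(z_n,\tau(F-W_n)\big)\big\|_{L^2}\le\sqrt{\kappa_{\rm hier}(\tau)}+C_0\tau\sqrt N/\lambda+o(1).$$

Since $\sum_{n\in I_N}1/n\to\log(1/\gamma)>0$, letting $N\to\infty$ and minimizing over $\tau$ proves (4) and (iv).

Taking $\tau=0$ in (4) gives the bound $D$. Letting $c\to\infty$ at each fixed $\tau$ shows that the right-hand side of (4) tends to $\kappa^*_{\rm hier}$. The final assertion now follows from (i) and (ii), using the bound $D$ in the differentiable case. ∎

## Appendix G: Proof of Theorem 2

All minimizers exist because $g$ is coercive. With $g^*$ the convex conjugate of $g$, define

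$$\Psi(q):=g(\theta)+g^*(A^\top q)-\langle q,A\theta\rangle\ge0 .$$

If $A^\top q\in\partial g(x)$, then $\Psi(q)=G(x,A^\top q)$ and $A(x-\theta)\in\partial\Psi(q)$.

Let $e$, $\bar e$ and $\tilde e$ denote $A(x-\theta)$ for $x=\hat x(\rho)$, $\hat x(\bar\rho)$ and $\tilde x$, respectively. The optimality conditions say that $e\in\partial\Psi(q)$, $\bar e\in\partial\Psi(\bar q)$ and $\tilde e\in\partial\Psi(\tilde q)$, where

$$q=\frac{\eta-e}\rho,\qquad\bar q=\frac{\eta-\bar e}{\bar\rho},\qquad\tilde q=\bar q+\frac{\eta-\tilde e}{\bar\rho}.$$

By monotonicity of $\partial\Psi$, these relations determine the three errors as Lipschitz functions of $\eta$. Also, $\Psi(q)=G(\rho)$ and $\Psi(\bar q)=G(\bar\rho)$.

Since $\Psi\ge0$, the subgradient inequality gives

$$\langle\tilde e,\tilde q-\bar q\rangle\ge-G(\bar\rho),\qquad\langle\tilde e,\tilde q-q\rangle\ge-G(\rho),\qquad\langle\bar e,\bar q-q\rangle\ge-G(\rho). \tag{25}$$

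Direct substitution gives

$$(1-2u)\bar\rho(\tilde q-\bar q)+\rho(\tilde q-q)=e-u\bar e-(1-u)\tilde e,\qquad\rho(\bar q-q)=e-u\bar e-(1-u)\eta .$$

As $u\le1/2$, the first two inequalities in (25) yield

$$(1-u)\|\tilde e\|^2\le\langle\tilde e,e-u\bar e\rangle+\rho G(\rho)+\bar\rho G(\bar\rho).$$

Multiply by $2(1-u)$ and apply Young's inequality:

$$(1-u)^2\|\tilde e\|^2\le\|e-u\bar e\|^2+2(1-u)\rho G(\rho)+2\bar\rho G(\bar\rho).$$

The third inequality in (25) reads $\langle\bar e,e\rangle\ge u\|\bar e\|^2+(1-u)\langle\eta,\bar e\rangle-\rho G(\rho)$. Use it in the expansion of $\|e-u\bar e\|^2$ to obtain

$$(1-u)^2\|\tilde e\|^2\le\|e\|^2-u^2\|\bar e\|^2-2u(1-u)\langle\eta,\bar e\rangle+\Delta . \tag{26}$$

Let $e^\circ$ be the value of $\bar e$ at $\eta=0$. Monotonicity of $\partial\Psi$ gives

$$\langle\eta,\bar e\rangle\ge\langle\eta,e^\circ\rangle+\|\bar e-e^\circ\|^2 . \tag{27}$$

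If $\mathbb E\eta=0$, then $\mathbb E\langle\eta,\bar e\rangle\ge0$. Taking expectations in (26) proves (i).

For (ii), choose a unit vector $m$ with $e^\circ=-\|e^\circ\|m$, and put

$$X:=u^2\|\bar e\|^2+2u(1-u)\|\bar e-e^\circ\|^2 .$$

The triangle and Cauchy–Schwarz inequalities give

$$u^2(1-u)^2\|e^\circ\|^2\le\big[(1-u)^2+\tfrac12u(1-u)\big]X\le X .$$

By (27), it follows that

$$-u^2\|\bar e\|^2-2u(1-u)\langle\eta,\bar e\rangle\le-X+2\sqrt X\,\langle m,\eta\rangle_+\le\langle m,\eta\rangle_+^2 .$$

Substituting this in (26) proves (ii). ∎

## Appendix H: Proof of Corollary 1

The function $\Psi$ is lower semicontinuous, and its zero set is $F_A$. Fix $z$ and $\tau>0$, and let $\rho=\tau\sigma$. For each $q'\in F_A$, one has $\Psi(q)\le\langle e,q-q'\rangle$. Equivalently,

$$\|e\|^2+\rho\Psi(q)\le\sigma\langle e,z-\tau q'\rangle .$$

Hence both $\|e\|^2$ and $\rho G(\rho)$ are at most $\sigma^2\operatorname{dist}^2(z,\tau F_A)$.

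As $\sigma\to0$, the vector $q=(z-e/\sigma)/\tau$ stays bounded and $\Psi(q)\to0$. Therefore $\operatorname{dist}(q,F_A)\to0$. It follows that

$$\|e\|/\sigma\to\operatorname{dist}(z,\tau F_A),\qquad\rho G(\rho)\le\rho\|e\|\operatorname{dist}(q,F_A)=o(\sigma^2).$$

Dominated convergence gives the first claim. The same argument applies with $c$ in place of $\tau$, so $\Delta=o(\sigma^2)$ both pointwise and in expectation.

Let $\kappa(c):=\limsup_{\sigma\to0}\sigma^{-2}\mathbb E\|\tilde e\|^2$. By Jensen's inequality, $\kappa_A(c)\ge c^2\operatorname{dist}^2(0,F_A)$. For $c\ge2\tau$, Theorem 2(i) therefore gives

$$(1-\tau/c)^2\kappa(c)\le\kappa_A(\tau)-\tau^2\operatorname{dist}^2(0,F_A).$$

Letting $c\to\infty$ proves the first bound.

For the second, fix $T>0$ and $c\ge2T$. Take a sequence $\sigma\to0$ that attains $\kappa(c)$ and along which $m$ converges. By Theorem 2(ii) and the bounds above, $\|\tilde e\|^2/\sigma^2$ is dominated by a multiple of $1+\|z\|^2$. Apply Theorem 2(ii) for each $\tau\in(0,T]$, and then the reverse Fatou lemma. Since $\mathbb E\langle m,z\rangle_+^2=1/2$ for every unit vector $m$,

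$$(1-T/c)^2\kappa(c)\le\mathbb E\inf_{0<\tau\le T}\operatorname{dist}^2(z,\tau F_A)+\tfrac12 .$$

Let $c\to\infty$ and then $T\to\infty$. ∎
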